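\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\eb}{\boldsymbol{\epsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\E}{E}

\title{Universal Convexification via the Epigraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dvijotham, Fazel and Todorov showed that an arbitrary objective becomes convex
under Gaussian noise, a quadratic penalty and enough risk-aversion. We prove
their theorem with a single identity, which exhibits the epigraph of the
risk-averse objective as a sublevel set of a convex function. The only analytic
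inequality used is the convexity of the scalar exponential. The proof needs no
log-expectation-exponential lemma, H\"older inequality, tilted distribution or
differentiation, and it does not require the objective to be bounded above.
We then apply the same identity to a class of shortfall risks and to
risk-sensitive control.
\end{abstract}

\section{INTRODUCTION}

A maxim attributed to Jacobi holds that ``one must always invert''. This paper
applies it to the logarithm in the universal convexification theorem of
\citet[theorem 3.1]{DFT}. Their objective is the logarithm of an integral of
convex functions. The integral is plainly convex, but logarithms do not in
general preserve convexity. The original proof crosses this gap by citing the
convexity of the functional $\log\E[\exp(\cdot)]$.

We show that this step can be deleted. Subtract a free scalar from the objective
before exponentiating. The resulting integral is just as plainly convex in the
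decision and the scalar together, and the set where it is at most one is the
epigraph of the objective (section \ref{sec:general}). We compare this argument
with the existing ones (section \ref{sec:compare}) and use it for risk criteria
that have no closed form (section \ref{sec:shortfall}). In section
\ref{sec:control}, we carry it over to dynamical systems.

\subsection{RELATED WORK}

The theorem and the change of variables with which our proof begins are taken
from \citet{DFT}. They also integrate convex functions, as we do, to treat the
exponentiated objective of their control problem. In probability, an equivalent
statement is regarded as standard and is known as semi-log-convexity of the heat
semigroup \citep[lemma 1.3]{EL}. It can be proved by recognizing a second
derivative as a variance \citep[section 2.1]{GLMRS}. It also follows from the
convexity of cumulant generating functions, obtained from H\"older's inequality
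\citep[appendix A.8]{Leinster} or from a variational formula \citep{WJ}.

The device of adding a scalar is not ours either. In conic modeling, the
constraint $\log\sum_i e^{x_i}\le s$ is routinely rewritten as
$\sum_i e^{x_i-s}\le 1$ \citep{Mosek}. The closest idea in risk theory is that a
monetary risk measure, such as shortfall risk, is convex when its acceptance set
is convex \citep{FS}. Optimized certainty equivalents use a similar auxiliary
variable \citep{BT}. Our contribution is to apply this device directly to the
Gaussian integral, so that no intermediate result is left to prove or cite. We
have not seen the theorem proved in this way.

\section{NOTATION}

We write $\omega\sim\N(0,\Sigma)$ for a centered Gaussian vector in $\R^k$ with
covariance $\Sigma\succ0$, and put $S=\Sigma^{-1}$. For $M\succeq0$, let
$\norm{x}_M^2=x^TMx$. The density of $\omega$ at $x$ is then
$c\exp(-\frac12\norm{x}_S^2)$ for a constant $c>0$. All functions are
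measurable. Integrals of nonnegative functions may be infinite, and $\exp$ and
$\log$ are extended to increasing bijections between $[-\infty,\infty]$ and
$[0,\infty]$.

A function $J$ is convex if its epigraph
$\{(\theta,s)\in\R^k\times\R: J(\theta)\le s\}$ is convex. When $J>-\infty$,
this is the same as the usual chord inequality. Integrating that inequality
shows that an integral of nonnegative convex functions is convex.

\section{GENERAL OPTIMIZATION PROBLEMS}\label{sec:general}

Fix a risk factor $\alpha>0$, a matrix $R\succeq0$ and a function
$f:\R^k\to[-\infty,\infty)$. The risk-averse problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\C}J(\theta),\qquad
J(\theta)=\frac1\alpha\log\E_{\omega\sim\N(0,\Sigma)}
\bigl[e^{\alpha f(\theta+\omega)}\bigr]+\frac12\norm{\theta}_R^2 .
\end{equation}
\citet{DFT} assume that $f$ is bounded above, which guarantees $J<\infty$. We do
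not need this assumption.

\begin{theorem}[Universal Convexification]\label{thm:main}
If $\alpha R\succeq\Sigma^{-1}$, then $J$ is convex on $\R^k$. Hence
\eqref{eq:problem} is a convex problem for every convex set $\C$.
\end{theorem}

\begin{proof}
For $s\in\R$, the substitution $y=\theta+\omega$ gives
\begin{equation}\label{eq:key}
e^{\alpha(J(\theta)-s)}
=c\int e^{\alpha f(y)}
\exp\Bigl(\frac\alpha2\norm{\theta}_R^2-\frac12\norm{y-\theta}_S^2-\alpha s\Bigr)
\,dy .
\end{equation}
For each $y$, the expression in large parentheses is
$\frac12\theta^T(\alpha R-S)\theta$ plus an affine function of $(\theta,s)$, so
it is convex in $(\theta,s)$. Since $\exp$ is convex and increasing, the
integrand is convex in $(\theta,s)$, and therefore so is the integral. The set
where \eqref{eq:key} is at most $1$ is thus convex, and this set is
$\{(\theta,s):J(\theta)\le s\}$.
\end{proof}

The proof is now complete, and it depends on nothing in the rest of the paper.

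\begin{remark}
The matrix condition cannot be weakened. For $n>0$, the function
$f(y)=-\frac{n}{2\alpha}\norm{y}_S^2$ is bounded above, and a Gaussian integral
gives
\[
\alpha J(\theta)=\frac12\theta^T\Bigl(\alpha R-\frac{n}{n+1}S\Bigr)\theta
-\frac k2\log(n+1).
\]
Convexity for every $n$ forces $\alpha R\succeq S$.
\end{remark}

\subsection{INTERPRETATION}

Think of $s$ as a budget, and let $H(\theta,s)$ denote \eqref{eq:key}, the
expected exponential penalty for overspending it. Then $J(\theta)$ is the least
budget with $H\le1$. If $J$ is finite at $\theta_1$ and $\theta_2$, then $H=1$
at both points $(\theta_i,J(\theta_i))$. For $0<\lambda<1$, convexity of $H$
gives
\[
H\bigl(\lambda\theta_1+(1-\lambda)\theta_2,\;
\lambda J(\theta_1)+(1-\lambda)J(\theta_2)\bigr)\le1 .
\]
The averaged budget therefore covers the averaged decision, which is the chord
inequality for $J$.

The budget must be allowed to vary. Fixing $s=0$ shows only that $e^{\alpha J}$
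is convex, and the example $\alpha J(\theta)=\log(1+\theta^2)$ shows that this
property alone is insufficient. Letting $s$ vary takes no extra work, because it
enters the exponent linearly.

\subsection{COMPARISON WITH EARLIER PROOFS}\label{sec:compare}

The elementary proofs known to us all move $\theta$ from $f$ into the Gaussian
density and use $\alpha R-S\succeq0$. They differ in what they need afterwards.

\begin{itemize}
\item \emph{The composition proof} of \citet{DFT} needs the convexity of
$\log\E[\exp(\cdot)]$. The usual chain behind this fact derives Young's
inequality from the convexity of $\exp$, normalizes and integrates to obtain
H\"older's inequality, and applies that to suitable powers of two integrands.

\item \emph{The Hessian proof} justifies two differentiations under the
integral, introduces the distribution tilted by $e^{\alpha f}$, and identifies
its covariance in the resulting formula.

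\item \emph{The Jensen and variational proofs} also introduce the tilted
distribution. They check that its mean or relative entropy is finite, derive a
convex lower bound on $J$, and verify that the bound is attained.

\item \emph{The midpoint proof} applies the Cauchy--Schwarz inequality and then
needs a regularity argument to pass from midpoints to all chords.
\end{itemize}

Our proof keeps only the first link of the first chain, the convexity of $\exp$.
It never divides by an integral, so it has no finiteness conditions to check and
no degenerate cases to separate. This is the sense in which it is simpler. The
original proof was already short, and the gain is in economy, with no new
inequality involved. Indeed, the choice $s=J(\theta_i)$ above plays the role of
the normalization in the textbook proof of H\"older's inequality.

\subsection{SHORTFALL RISK}\label{sec:shortfall}

The proof makes no use of our ability to solve $H(\theta,s)=1$ for $s$. It
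therefore extends to shortfall risks in the sense of \citet{FS}, for which there
is in general no $\log\E[\exp(\cdot)]$ formula.

\begin{corollary}
Let $f$ be real-valued, let $v:\R\to\R$ be convex and nondecreasing, and put
$U(z)=e^{\alpha z+v(z)}$. If $\alpha R\succeq\Sigma^{-1}$, then
\[
J_U(\theta)=\inf\Bigl\{s\in\R:\;
\E\Bigl[U\Bigl(f(\theta+\omega)+\tfrac12\norm{\theta}_R^2-s\Bigr)\Bigr]\le1\Bigr\}
\]
is convex, where $\inf\emptyset=\infty$.
\end{corollary}

\begin{proof}
The expectation equals the right side of \eqref{eq:key} with
$v(f(y)+\frac12\norm{\theta}_R^2-s)$ added inside the large parentheses. This
term is convex in $(\theta,s)$, so the set $A$ where the expectation is at most
$1$ is convex. As $U$ is increasing, $J_U(\theta)\le s$ holds exactly when
$(\theta,s+\delta)\in A$ for all $\delta>0$. The epigraph of $J_U$ is thus an
intersection of translates of $A$.
\end{proof}

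\section{CONTROL PROBLEMS}\label{sec:control}

We now turn to the policy optimization problem of \citet[theorem 5.1]{DFT}. They
prove that its expected exponentiated cost is convex. Adding a budget to their
computation shows that the logarithm of this cost is convex too.

\subsection{Problem Setup}

Starting from $x_1=0$, the system evolves for $t=1,\dots,N-1$ by
\[
u_t=K_t\phi(x_t,t),\qquad y_t=u_t+\omega_t,\qquad
x_{t+1}=\mathcal F(x_t,y_t,\epsilon_t,t).
\]
The dynamics $\mathcal F$, the features $\phi$ and the law of the disturbances
$\eb=(\epsilon_t)$ are arbitrary and fixed. The noises
$\omega_t\sim\N(0,\Sigma_t)$, with $\Sigma_t\succ0$, are independent of one
another and of $\eb$. Put $S_t=\Sigma_t^{-1}$. Given real-valued state costs
$\ell_t$ and matrices $R_t\succeq0$, the gains $\Kb=(K_t)$ are evaluated by
\[
J(\Kb)=\frac1\alpha\log\E\bigl[e^{\alpha\mathcal L(\Kb)}\bigr],\qquad
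\mathcal L(\Kb)=\sum_{t=1}^{N}\ell_t(x_t)
+\frac12\sum_{t=1}^{N-1}\norm{u_t}_{R_t}^2 .
\]

\subsection{Convexity in the Feedback Gains}

\begin{theorem}
If $\alpha R_t\succeq\Sigma_t^{-1}$ for all $t$, then both
$\E[e^{\alpha\mathcal L(\Kb)}]$ and $J(\Kb)$ are convex in $\Kb$.
\end{theorem}

\begin{proof}
The recursion expresses $x_t$ and $\phi_t=\phi(x_t,t)$ as functions of
$\eb,y_1,\dots,y_{t-1}$ that do not involve $\Kb$. Conditionally on these
variables, $y_t\sim\N(K_t\phi_t,\Sigma_t)$. Multiplying the conditional
densities and writing $\yb=(y_t)$, we obtain
\[
e^{\alpha(J(\Kb)-s)}
=c'\,\E_{\eb}\int e^{\alpha\sum_t\ell_t(x_t)}
\exp\Bigl(\sum_{t=1}^{N-1}q_t(K_t\phi_t,y_t)-\alpha s\Bigr)\,d\yb ,
\]
where $c'>0$ is a constant and
$q_t(u,y)=\frac\alpha2\norm{u}_{R_t}^2-\frac12\norm{y-u}_{S_t}^2$. Each $q_t$ is
convex in $u$, and $K_t\phi_t$ is linear in $\Kb$ for fixed $(\eb,\yb)$. Hence
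the displayed function is convex in $(\Kb,s)$. Its restriction to $s=0$ is
$\E[e^{\alpha\mathcal L(\Kb)}]$, and the set where it is at most $1$ is the
epigraph of $J$.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}

Universal convexification follows from a change of variables and the convexity
of the exponential, once the value of the objective is treated as a variable.
The same argument covers static problems, feedback policies and a class of
shortfall risks. We have not revisited the suboptimality bounds or convergence
rates of \citet{DFT}. Since \eqref{eq:key} is an ordinary expectation and is
jointly convex, it may be worth studying stochastic gradient methods that update
the budget along with the decision.

\end{document}
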